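# Polynomial-Time Robust Learning of Decision Lists and DNF Formulas with Local Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee against evasion attacks is most useful when the robust hypothesis can be found quickly, from the labels of points that resemble the data. We study this question for exact-in-the-ball robustness, with local membership queries, under product distributions on $\{0,1\}^n$ with marginals bounded away from 0 and 1.

We first show that polynomial-size DNF formulas are learnable in polynomial time with queries of radius $O((\log n)^{1+\kappa})$, for every constant $\kappa>0$. Jackson's polynomial-time algorithm uses queries at linear distance from the data, while the local algorithm of Awasthi, Feldman and Kanade takes time $n^{O(\log\log n)}$.

We then extend the result to $O(\log n)$-decision lists of any length. More generally, we learn $k$-decision lists to error $\epsilon$ in time $\mathrm{poly}(n,2^k,1/\epsilon)$. To our knowledge, this is new even with unrestricted membership queries.

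Finally, we make both algorithms robust, still in polynomial time, against an adversary who flips $O(\log n/\log\log n)$ bits. No learner with polynomially many examples and membership queries tolerates an asymptotically larger budget.

## 1 Introduction

A classifier is usually judged on unperturbed test points. In an *evasion attack*, an adversary changes up to $\rho$ bits of the test point before it is classified. The *exact-in-the-ball* notion of robustness asks that the hypothesis agree with the target on every point that the adversary can reach.

Gourdeau (2023) developed the sample complexity theory of this notion. One of her main results is that, for fixed $k$, the class of $k$-decision lists is robustly learnable against $O(\log n)$ bit flips under log-Lipschitz distributions. The underlying learner is that of Rivest (1987), which takes time $n^{O(k)}$. This is no longer polynomial at $k=\Theta(\log n)$, the width needed to approximate polynomial-size decision trees and DNF formulas.

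For decision trees, Gourdeau points to the *local membership queries* of Awasthi, Feldman and Kanade (2013), which return the labels of points close to the training sample. For DNF formulas, however, this model has lacked a polynomial-time algorithm even without an adversary. We give one with an almost logarithmic query radius, and then extend it to decision lists and to robust learning.

### 1.1 Main Contributions

Throughout, $D$ is an $\alpha$-log-Lipschitz product distribution on $\{0,1\}^n$, and implicit constants may depend on $\alpha$. The accuracy and confidence parameters are $\epsilon$ and $\delta$. The target $c$ is one of the following:

- a $k$-decision list of any length, in which case we put $N=n2^k/(\epsilon\delta)$;
- a DNF formula with $s$ terms of any width, in which case we put $N=ns/(\epsilon\delta)$.

We assume $N\ge16$.

**Theorem 1.1.** *For every $4\le L\le\log N$, there is an algorithm that uses random examples and $O(L\log N)$-local membership queries, runs in time*
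$$N^{O(\log\log N/\log L)},$$
*and with probability at least $1-\delta$ outputs a circuit of size $\mathrm{poly}(N)$ with error at most $\epsilon$. In particular, for every constant $\kappa>0$, radius $O((\log N)^{1+\kappa})$ suffices for time $\mathrm{poly}(N)$.*

**Theorem 1.2.** *Theorem 1.1 also holds with $\rho$-robust risk in place of error, when $N$ is replaced by $N(\rho+\log N)^\rho$.*

**Locality.** For constant $L$, Theorem 1.1 recovers the DNF bound of Awasthi et al. (2013). Increasing their radius by a factor $(\log n)^\kappa$ makes the running time polynomial. The reason is a search for heavy Fourier coefficients that rules out a variable only when it carries a noticeable share of the remaining spectrum.

**Decision lists.** A natural way to learn a decision list is to peel off its nodes in order. When each node is only learned approximately, the error grows by a polynomial factor at every change of label. We insert a step that squares the error, which stops this growth.

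**Robustness.** Theorem 1.2 gives polynomial time for $\rho=O(\log n/\log\log n)$. Proposition 6.2 shows that this budget is optimal for both classes, even with unrestricted queries.

**What we do not prove.** We do not obtain polynomial time at radius exactly $O(\log n)$, which is the question raised by Awasthi et al. Our results also cover only product distributions, whereas Gourdeau's sample bounds hold for all log-Lipschitz distributions.

### 1.2 Structure

Sections 2 and 3 cover related work and background. Section 4 presents the local Fourier search, Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.2. Section 7 lists open problems.

## 2 Literature Review

**Robust learning.** The exact-in-the-ball risk is the error-region risk of Diochnos, Mahloujifar and Mahmoody (2018). Gourdeau (2023), building on joint work with Kanade, Kwiatkowska and Worrell, determines the robustness thresholds of conjunctions and of decision lists of constant width. She also bounds the robust risk between two decision trees in terms of their standard risk. These arguments use the structure of the hypothesis as well as that of the target, so they do not apply directly to the output of a Fourier-based learner.

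**Learning with queries.** Kushilevitz and Mansour (1993), following Goldreich and Levin (1989), find heavy Fourier coefficients with membership queries. Jackson (1997) combines this with boosting to learn DNF formulas in polynomial time. His analysis represents a DNF formula as a low-weight threshold of parities, and Krause (2006) shows that decision lists need not have small representations of this kind.

For $k$-decision lists, the concentration argument of Mansour (1995) gives time $\mathrm{poly}(n)\,k^{O(k\log(1/\epsilon))}$. Lovett, Wu and Zhang (2020) show that these lists are well approximated by short sublists, a fact that we use. A recent preprint (arXiv:2612.45248) studies agnostic learning of DNF formulas with membership queries; our proofs do not depend on it.

**Local queries.** With radius $O(\log n)$, Awasthi et al. (2013) learn sparse polynomials under log-Lipschitz distributions and decision trees under product distributions, both in polynomial time. Their DNF algorithm takes time $n^{O(\log\log n)}$ under the uniform distribution. Bary-Weisberg, Daniely and Shalev-Shwartz (2020) show that local queries are much weaker in the distribution-free setting.

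**Sources of our techniques.** Our search interleaves the branching rule of Kushilevitz and Mansour with that of Awasthi et al. Lemma 5.1 follows Trevisan, Tulsiani and Vadhan (2009) and Feldman (2012), with the one-sided viewpoint of Kalai, Kanade and Mansour (2012). Reducing error through hypercontractivity appears in the self-correction of low-sensitivity functions by Gopalan, Nisan, Servedio, Talwar and Wigderson (2016). Section 6 uses randomized smoothing (Lécuyer et al., 2019).

## 3 Background

Logarithms are in base 2 unless written $\ln$. We identify a Boolean function with the event that it equals 1, and write $D(V)$ for the probability of $V$.

### 3.1 The Learning Model

A *term* is a conjunction of literals, and its *width* is its number of literals. A *$k$-decision list* is a sequence $(K_1,v_1),(K_2,v_2),\dots$ of terms of width at most $k$ with labels, whose last term is $\mathtt{true}$. An input *exits* at the first term that it satisfies and receives the corresponding label. A DNF formula with terms of width at most $k$ is a $k$-decision list.

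Let $B_\rho(x)$ be the Hamming ball of radius $\rho$ around $x$. The robust risk of $h$ is
$$\mathsf R_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x):h(z)\ne c(z)\big).$$
It satisfies the triangle inequality. A membership query is *$\lambda$-local* if it lies within distance $\lambda$ of a random example that the learner has drawn.

Put $\eta=1/(1+\alpha)$. A product distribution is $\alpha$-log-Lipschitz exactly when all its marginals $\mu_i$ lie in $[\eta,1-\eta]$. Flipping a bit changes the mass of a point by a factor of at most $\alpha$. Hence every set $E$ satisfies
$$\Pr_{x\sim D}\big(B_\rho(x)\cap E\ne\emptyset\big)\le(1+\alpha n)^\rho D(E).\tag{1}$$

We adopt three conventions.

1. *The marginals are known.* Otherwise, if the algorithm uses $Q$ examples, first estimate each marginal to within $\epsilon\delta/(Qn)$ and clip it to $[\eta,1-\eta]$. Running the algorithm with these estimates changes its failure probability by at most $\delta$ and its risk by at most $\epsilon$.
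2. *All estimates meet their stated tolerance.* Each is the empirical mean of a bounded variable. By Hoeffding's inequality, a logarithmic overhead makes the total failure probability at most $\delta/4$. Formally, we analyse the run in which inaccurate estimates are replaced by true values.
3. *Circuits may use arithmetic and comparisons.* Rounding to $O(\log N)$ bits affects only the constants below.

### 3.2 Fourier Analysis

The functions $\phi_A(x)=\prod_{i\in A}(x_i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$, for $A\subseteq[n]$, form an orthonormal basis of $L^2(D)$. They satisfy $|\phi_A|\le\alpha^{|A|/2}$. We write $\widehat g(A)=\langle g,\phi_A\rangle$, and $g^{\le d}$ and $g^{>d}$ for the parts of $g$ of degree at most $d$ and above $d$.

The noise operator is $T_\sigma g(x)=\mathbb E\,g(y)$. Here each coordinate of $y$ is independently copied from $x$ with probability $\sigma$, and is otherwise resampled from its marginal. The operator multiplies $\widehat g(A)$ by $\sigma^{|A|}$. The General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) implies that, for $q>2$ and $\sigma=\sqrt{\eta/q}$,
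$$\|T_\sigma g\|_q\le\|g\|_2\qquad\text{and}\qquad\|T_\sigma g\|_2\le\|g\|_{q/(q-1)}.\tag{2}$$

A *$\gamma$-random restriction* leaves each variable free independently with probability $\gamma$, and draws the others from their marginals.

### 3.3 Two Facts about Decision Lists

We prove the next two lemmas because we need them for product distributions. The first is Håstad's switching lemma (1986), with Razborov's encoding argument.

**Lemma 3.1.** *Let $c$ be a $w$-decision list and $\gamma\le\eta/(16w)$. For every integer $t\ge1$, a $\gamma$-random restriction of $c$ has decision-tree depth at least $t$ with probability at most $2^{-t}$.*

*Proof.* For a restriction $\pi$, consider the tree that repeatedly takes the first term not yet falsified and queries its free variables, stopping when that term is satisfied. If its depth is at least $t$, fix a path of $t$ queries. These form consecutive groups $Y_1,Y_2,\dots$, one for each term visited. Extend $\pi$ to $\pi'$ by assigning each group so as to satisfy its literals in its own term.

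For each of the $t$ variables, record its position in its term, its value on the path, and whether it ends its group. There are at most $(4w)^t$ records.

The record and $\pi'$ determine $\pi$. Indeed, the first term not falsified by $\pi'$ is the first term visited, so the record identifies $Y_1$. After resetting $Y_1$ to its values on the path, the first term not falsified is the second term visited, and so on.

Since $\Pr(\pi)\le(2\gamma/\eta)^t\Pr(\pi')$, the probability in question is at most $(8w\gamma/\eta)^t\le2^{-t}$. ∎

The second lemma and its proof are due to Lovett, Wu and Zhang (2020) in the uniform case.

**Lemma 3.2.** *Let $p_j$ be the probability of exiting a $k$-decision list at node $j$. For every $q>2$,*
$$\sum_jp_j^{2/q}\le(1+q/\eta^2)^k.$$

*Proof.* Let $\sigma^2=\eta/q$, and let $\pi$ be a $(1-\sigma^2)$-random restriction. Let $E_j$ be the event of exiting at node $j$, and put $X_j=D(E_j\mid\pi)$. Then $\mathbb EX_j=p_j$, and (2) gives
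$$\mathbb EX_j^2=\|T_\sigma E_j\|_2^2\le p_j^{2-2/q}.$$
By Cauchy–Schwarz, $\Pr(X_j>0)\ge p_j^{2/q}$.

If $X_j>0$, extend $\pi$ to $\pi'$ by assigning the set $J$ of free variables of $K_j$ so as to satisfy $K_j$. Some completion of $\pi'$ exits at $j$, so $K_j$ is the first term that $\pi'$ makes identically true. Thus $\pi'$ determines $j$, and $(\pi',J)$ determines $\pi$. Moreover, $\Pr(\pi)\le(q/\eta^2)^{|J|}\Pr(\pi')$. Summing over $\pi'$ and $J$ gives $\sum_j\Pr(X_j>0)\le(1+q/\eta^2)^k$. ∎

## 4 Finding Heavy Fourier Coefficients with Local Queries

We first give a search procedure for functions with little weight at high degree. We then apply it to the target multiplied by an arbitrary known Boolean function, as required for decision lists.

### 4.1 The Search

For a real-valued function $G$ and sets $S\subseteq W\subseteq[n]$, define the *mass*
$$\nu(S,W)=\sum_{A:\,A\cap W=S}\widehat G(A)^2.$$
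Averaging $G\phi_S$ over the coordinates in $W$ gives $\sum_{A\cap W=S}\widehat G(A)\phi_{A\setminus W}$. Consequently,
$$\nu(S,W)=\mathbb E\big[G(x)G(x')\phi_S(x)\phi_S(x')\big],\tag{3}$$
where $x\sim D$ and $x'$ is obtained from $x$ by resampling $W$. The point $x'$ is within distance $|W|$ of $x$.

**Theorem 4.1.** *Let $0<\theta<1$ and $L\ge4$. Suppose that $\|G\|_2\le1$ and $\|G^{>d}\|_2^2\le\theta/n$. Suppose also that, given $(x,c(x))$, we can sample an unbiased estimate of $G(x)$ of absolute value at most $B$. Put*
$$a=1+\frac{\log(d+2)}{\log(L/2)}.$$
*Then we can compute a list containing every $A$ with $|A|\le k$ and $\widehat G(A)^2\ge\theta$, using queries of radius at most $k+1+2L\ln(2/\theta)$. The number of steps and sampled estimates is $\mathrm{poly}(n,L,B,\alpha^k,(2/\theta)^a)$.*

The idea is to choose between two ways of branching. If some variable occurs in a $1/L$ fraction of the current mass, we branch on whether it belongs to $A$. Excluding it removes mass, so this cannot happen too often. If there is no such variable, we guess a further element of $A$. The resulting cases overlap, but each is so light that the sum of the $a$-th powers of their masses stays under control.

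*Proof.* We explore a tree of pairs $(S,W)$ with root $(\emptyset,\emptyset)$. All masses are estimated to within $\theta/(10L)$ through (3), using independent estimates of $G(x)$ and $G(x')$. A node is *live* if $|S|\le k$ and its estimated mass is at least $3\theta/4$. Other nodes are discarded.

At a live node, add $S$ to the list. Write $\nu=\nu(S,W)$ and, for $i\notin W$, write $\nu_i=\nu(S\cup\{i\},W\cup\{i\})$. Tildes denote estimates.

- **Split.** If some $i$ has $\tilde\nu_i\ge\tilde\nu/L$, choose one and create the two children $(S\cup\{i\},W\cup\{i\})$ and $(S,W\cup\{i\})$.
- **Guess.** Otherwise, create the child $(S\cup\{i\},W\cup\{i\})$ for every $i\notin W$.

A live node has $\nu\ge\theta/2$, so the estimation errors are at most $\nu/(5L)$. Therefore the variable chosen at a split has $\nu_i\ge\nu/(2L)$, and at a guess every $i$ has $\nu_i\le2\nu/L$.

*Correctness.* Let $|A|\le k$ and $\widehat G(A)^2\ge\theta$. Every node with $A\cap W=S$ is live, and the root has this property. If $S\ne A$, then under either rule some child has it too. Since $W$ grows at each step, we reach a node with $S=A$.

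*Locality.* Mass never increases along a path. Each element of $W\setminus S$ was added at a split and multiplied the mass by at most $1-1/(2L)$. A live node thus has $|W|\le k+2L\ln(2/\theta)$. The estimates made at that node resample at most $|W|+1$ coordinates.

*Size of the tree.* At a split, the masses of the children add up to $\nu$, so their $a$-th powers add up to at most $\nu^a$. At a guess,
$$\sum_{i\notin W}\nu_i=\sum_{A\cap W=S}|A\setminus W|\,\widehat G(A)^2\le d\nu+\theta\le(d+2)\nu,$$
and hence
$$\sum_{i\notin W}\nu_i^a\le(2\nu/L)^{a-1}(d+2)\nu=\nu^a.$$
By induction, the $a$-th powers of the masses at any one depth sum to at most 1. Each depth therefore has at most $(2/\theta)^a$ live nodes, each with $O(n)$ children. Finally, the variables averaged to estimate (3) are bounded by $B^2\alpha^{k+1}$, which gives the stated cost. ∎

**Remark 4.2.** If $G$ takes values in $[0,1]$ and is given by a known circuit, locality is irrelevant. We can then split on every variable in turn, with at most $2/\theta$ live nodes at each depth and no assumption on $G^{>d}$. This is the Kushilevitz–Mansour algorithm.

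### 4.2 Multiplying the Target by a Known Function

From here to the end of Section 5, $k=O(\log N)$, and $c$ is a $k$-decision list or a DNF formula with at most $N$ terms. We call a procedure *admissible* if it meets the time and locality bounds of Theorem 1.1.

**Proposition 4.3.** *Let $U$ be a known Boolean circuit of size $\mathrm{poly}(N)$, let $b\in\{0,1\}$, and put $F=U\cdot\mathbf 1[c\ne b]$. For $N^{-O(1)}\le\tau<1$, an admissible procedure computes a list containing every $A$ with $|A|\le k$ and $|\widehat F(A)|\ge\tau$.*

The function $U$ may have most of its weight at degree $\Omega(n)$, so Theorem 4.1 cannot be applied to $F$ with a small $d$. We will filter out the high-degree part of $U$, which requires no queries. The next lemma controls the resulting product.

**Lemma 4.4.** *Let $t\ge1$ be an integer, and suppose that $c$ agrees with a $w$-decision list except with probability at most $2^{-t}$. Let $g=\mathbf 1[c\ne b]$, let $u$ take values in $[0,1]$, and let $\gamma\le\eta/(16w)$. Then*
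$$\big\|(g\cdot T_{1-\gamma}u)^{>8t/\gamma}\big\|_2\le3\cdot2^{-t/2}.$$

*Proof.* Put $v=T_{1-\gamma}u$. Suppose first that $c$ is itself a $w$-decision list. Apply a $\gamma$-random restriction with free set $Z$. For any function $\Phi$, the expected Fourier weight of its restriction above degree $j$ is
$$e_j(\Phi)=\sum_A\widehat\Phi(A)^2\Pr(|A\cap Z|>j).$$
Markov's inequality gives $\Pr(|A\cap Z|>t)\le2^{-t}(1+\gamma)^{|A|}$. Since $\widehat v(A)=(1-\gamma)^{|A|}\widehat u(A)$, we get $e_t(v)\le2^{-t}$.

By Lemma 3.1, the restriction of $g$ has degree below $t$ except with probability $2^{-t}$. When it does, the weight of the restricted $gv$ above degree $2t$ is at most the weight of the restricted $v$ above degree $t$, because $|g|\le1$. Otherwise that weight is at most 1. Thus $e_{2t}(gv)\le2^{1-t}$.

If $|A|>8t/\gamma$, Chebyshev's inequality gives $\Pr(|A\cap Z|>2t)\ge1/2$. Hence $\|(gv)^{>8t/\gamma}\|_2^2\le2^{2-t}$.

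In general, replacing $c$ by the approximating list changes $gv$ by at most $2^{-t/2}$ in $L^2$ norm. ∎

*Proof of Proposition 4.3.* Let $r=\lceil\log(4\alpha^{k/2}/\tau)\rceil$, and let $t$ be the least integer with
$$3\cdot2^{r-t/2}\le\frac{\tau}{2\sqrt n}.$$
Both are $O(\log N)$. The hypothesis of Lemma 4.4 holds with some $w=O(\log N)$, since deleting the terms wider than $w$ from a DNF formula changes it with probability at most $N(1-\eta)^w$.

Put $g=\mathbf 1[c\ne b]$ and $d_0=128tw/\eta$. Lemma 4.4 with $u=1$ gives $\|g^{>d_0}\|_2\le3\cdot2^{-t/2}$. Now let $\gamma=1/(2(d_0+k))$ and $T=T_{1-\gamma}$, and define
$$G=g\cdot\big(U-(I-T)^rU\big)=\sum_{j=1}^r(-1)^{j+1}\binom rj\,g\cdot T^jU.$$

We check the hypotheses of Theorem 4.1 with $\theta=\tau^2/4$.

- The eigenvalues of $I-(I-T)^r$ lie in $[0,1]$, so $\|G\|_2\le1$.
- Given $c(x)$, we can evaluate $U$ at noisy copies of $x$. This gives an unbiased estimate of $G(x)$ bounded by $2^r$.
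- Put $d=8t/\gamma=O(\log^3N)$. Applying Lemma 4.4 with $u=T^{j-1}U$ to each summand gives $\|G^{>d}\|_2\le3\cdot2^{r-t/2}\le\sqrt{\theta/n}$.

It remains to compare $F$ and $G$. For $|A|\le k$,
$$\widehat F(A)-\widehat G(A)=\big\langle(I-T)^r(g\phi_A),\,U\big\rangle.$$
The function $g^{\le d_0}\phi_A$ has degree at most $d_0+k$. On such functions, $I-T$ has norm at most $\gamma(d_0+k)=1/2$, and on all functions it has norm at most 1. Therefore
$$|\widehat F(A)-\widehat G(A)|\le\alpha^{k/2}\big(2^{-r}+3\cdot2^{-t/2}\big)\le\tau/2.$$
Every required set thus has $\widehat G(A)^2\ge\theta$, and Theorem 4.1 finds it. The radius is $O(L\log N)$ and $a=O(\log\log N/\log L)$, so the procedure is admissible. ∎

## 5 Learning DNF Formulas and Decision Lists

In this section we prove Theorem 1.1. Both learners use an *envelope* of $F$: a known set that contains most of $F$ and nearly avoids each short term that $F$ nearly avoids.

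### 5.1 Envelopes

**Lemma 5.1.** *Let $F$ be as in Proposition 4.3, and let $N^{-O(1)}\le\zeta\le\beta<1$. An admissible procedure outputs a Boolean circuit $V$ such that*

1. *$D(F\wedge\neg V)\le\beta$;*
2. *$D(V\wedge K)\le\frac2\beta\big(D(F\wedge K)+\zeta\big)$ for every term $K$ of width at most $k$.*

*The size of $V$ is $\mathrm{poly}(N)$, independently of the size of $U$.*

*Proof.* Put $\tau=2^{-k-1}\zeta$. We maintain a circuit $\psi$ with values in $[0,1]$, initially zero. The *tests* are the functions $\pm\phi_A$ with $|A|\le k$, together with $\mathbf 1[\psi<\beta/2]$. Each has $L^2$ norm at most 1.

If $|\langle F-\psi,\phi_A\rangle|>\tau$, then $|\widehat F(A)|$ or $|\widehat\psi(A)|$ exceeds $\tau/2$. Proposition 4.3 and Remark 4.2 give a list containing all such $A$ of size at most $k$. For the corresponding tests and for the indicator test, estimate the inner product with $F-\psi$ to within $\tau/4$.

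If some test $\xi$ has an estimate of at least $3\tau/4$, replace $\psi$ by $\psi+\tau\xi/2$, clipped to $[0,1]$, and repeat. We have $\langle F-\psi,\xi\rangle\ge\tau/2$, and clipping cannot increase the distance to $F$. So each update lowers $\|F-\psi\|_2^2$ by at least $\tau^2/4$.

After at most $4/\tau^2$ updates, every test satisfies $\langle F-\psi,\xi\rangle\le\tau$. Each update adds polynomially many gates, and none of them evaluates $U$.

Let $V=\mathbf 1[\psi\ge\beta/2]$. The indicator test gives $D(F\wedge\neg V)\le\beta/2+\tau\le\beta$. A term $K$ of width at most $k$ has at most $2^k$ nonzero Fourier coefficients, each of degree at most $k$ and absolute value at most 1. Hence $\mathbb E[\psi K]\le D(F\wedge K)+\zeta$. The second property follows from $V\le2\psi/\beta$. ∎

### 5.2 DNF Formulas

*Proof of Theorem 1.1 for DNF formulas.* Apply Lemma 5.1 to $F=\neg c$, with
$$k=\lceil\eta^{-1}\ln(4s/\epsilon)\rceil,\qquad\beta=\epsilon/2,\qquad\zeta=\epsilon^2/(16s),$$
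and output $h=\neg V$. False positives have probability at most $\epsilon/2$.

A false negative lies in $V\wedge K$ for some term $K$ of $c$. The terms wider than $k$ have total probability at most $s(1-\eta)^k\le\epsilon/4$. Each remaining term is disjoint from $F$, so together they contribute at most $2s\zeta/\beta=\epsilon/4$. ∎

### 5.3 Decision Lists

The learner for decision lists maintains a region $U$ of undecided points. It takes a label $b$, computes an envelope of the undecided points whose label is not $b$, and assigns $b$ to the undecided points outside that envelope.

Suppose that the first $j-1$ terms have been almost entirely decided and that $b=v_j$. Then the envelope nearly avoids $K_j$, so most of $K_j$ is decided too. However, Lemma 5.1 multiplies the leftover mass by $2/\beta$, and we cannot afford this loss at every node. The following lemma squares the leftover mass, up to a fixed polynomial factor, without knowing the term.

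**Lemma 5.2.** *Let $V$ be a Boolean function, let $M,m$ be positive integers, and let $\sigma=\sqrt\eta/2$. Independently draw sets $R_1,\dots,R_M\subseteq[n]$, each including every coordinate independently with probability $\sigma$, and points $y^{ij}\sim D$. Define*
$$V^*(x)=\bigwedge_{i=1}^M\ \bigvee_{j=1}^mV\big(x_{R_i},\,y^{ij}_{[n]\setminus R_i}\big).$$
*Then $\mathbb E\,D(V\wedge\neg V^*)\le M/m$. Moreover, every satisfiable term $K$ of width at most $k$ has*
$$\mathbb E\,D(V^*\wedge K)\le16m^4\eta^{-k}D(V\wedge K)^2+e^{-M\sigma^k/2}.$$

*Proof.* Fix $R_i$ and put $v=\mathbb E[V\mid x_{R_i}]$. The probability that $V(x)=1$ while the $i$-th disjunction fails is $\mathbb E[v(1-v)^m]\le1/m$. A union bound over $i$ proves the first claim.

For the second claim, let $V_K$ be the restriction of $V$ to the subcube $K$, and put $u=T_\sigma V_K$. By Markov's inequality and (2) with $q=4$,
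$$\Pr\big(u(x)>1/(2m)\ \big|\ K\big)\le(2m)^4\|V_K\|_2^4=16m^4D(V\mid K)^2.$$
Since $D(K)\ge\eta^k$, these points of $K$ have total probability at most $16m^4\eta^{-k}D(V\wedge K)^2$.

Now fix $x\in K$ with $u(x)\le1/(2m)$. With probability at least $\sigma^k$, the set $R_i$ contains all the variables of $K$. Conditioned on this event, each disjunct is true with probability $u(x)$. The $i$-th disjunction then fails with probability at least $1/2$, by a union bound. The $M$ disjunctions are independent, so $\Pr(V^*(x)=1)\le e^{-M\sigma^k/2}$. ∎

We can now analyse the whole learner.

*Proof of Theorem 1.1 for decision lists.* Let $\Lambda=(1+140/\eta^2)^k$ and $\sigma=\sqrt\eta/2$. Choose an integer $P=N^{O(1)}$ that exceeds $2\Lambda$, $\sigma^{-k}$, $\eta^{-k}$ and a sufficiently large constant times $1/(\epsilon\delta)$. Set
$$\zeta=P^{-35},\qquad\beta=P^{-3},\qquad M=P^2,\qquad m=P^5.$$

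*The algorithm.* Start with $U_0=1$. For $i=1,\dots,2P^2$, perform the following round.

1. Put $b_i=i\bmod2$ and $F_i=U_{i-1}\cdot\mathbf 1[c\ne b_i]$.
2. Obtain $V_i$ from $F_i$ by Lemma 5.1, and $V_i^*$ from $V_i$ by Lemma 5.2.
3. Give the label $b_i$ to the points of $U_{i-1}\wedge\neg V_i^*$, and put $U_i=U_{i-1}\wedge V_i^*$.

Points that remain undecided receive the label 0. The circuits $V_i^*$ have a common polynomial size bound. Hence every $U_i$ and the final hypothesis have size $\mathrm{poly}(N)$, and the algorithm is admissible.

*The nodes that matter.* For the analysis, keep the last node of $c$ and every node whose exit probability is at least $\zeta^2$. Apply Lemma 3.2 with $q=140$, noting that $(\zeta^2)^{2/q}=1/P$. At most $\Lambda P+1\le P^2$ nodes are kept. The others have total exit probability at most
$$(\zeta^2)^{1-2/q}\sum_jp_j^{2/q}\le\Lambda P\zeta^2\le\zeta.$$
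Write the kept nodes, in order, as $(K_1,v_1),\dots,(K_J,v_J)$.

*Undecided points.* We claim that, except with probability $1/P$,
$$D(U_{2j}\wedge K_j)\le\zeta\qquad\text{for all }j\le J.\tag{4}$$
Suppose that (4) holds for the indices below $j$. Let $i\in\{2j-1,2j\}$ be the round with $b_i=v_j$.

A point of $F_i\wedge K_j$ is undecided, satisfies $K_j$, and does not have label $v_j$. It therefore exits either at a discarded node or at one of $K_1,\dots,K_{j-1}$. Since the regions $U_i$ decrease, this gives $D(F_i\wedge K_j)\le j\zeta\le P^2\zeta$.

By Lemma 5.1, $D(V_i\wedge K_j)\le4P^5\zeta$. Lemma 5.2 then gives
$$\mathbb E\,D(V_i^*\wedge K_j)\le256P^{31}\zeta^2+e^{-P/2}\le\zeta/P^3.$$
By Markov's inequality, (4) fails at $j$ with conditional probability at most $P^{-3}$. A union bound over $j\le P^2$ proves the claim. As $K_J=\mathtt{true}$, the points left undecided have probability at most $\zeta\le\epsilon/2$.

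*Wrongly decided points.* The points mislabelled in round $i$ form the set $F_i\wedge\neg V_i^*$. Its expected probability is at most $\beta+M/m=2P^{-3}$. The expected total over all rounds is at most $4/P$, so the total exceeds $\epsilon/2$ with probability at most $8/(P\epsilon)$.

The error is therefore at most $\epsilon$, except with probability $\delta/4+1/P+8/(P\epsilon)\le\delta$. ∎

## 6 Robust Learning

The hypotheses of Section 5 are general circuits, and their error regions might expand by a factor close to $n^\rho$ under attack. In this section we smooth them with noise, and then show that the resulting budget cannot be improved.

### 6.1 From Accuracy to Robustness

The following lemma assumes nothing about the structure of the hypothesis.

**Lemma 6.1.** *Let $c$ be a $w$-decision list. Put*
$$t=\big\lceil\log\big(20(1+\alpha n)^\rho/\epsilon\big)\big\rceil,\qquad\gamma=\frac{\eta}{320wt}.$$
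*If $h$ and $H$ are Boolean and $|H-T_{1-\gamma}h|\le2/3$ everywhere, then*
$$\mathsf R_\rho(H,c)\le\epsilon+10(\gamma\eta)^{-\rho}D(h\ne c).$$

*Proof.* Write $T=T_{1-\gamma}$, and call $z$ *unstable* if $|Tc(z)-c(z)|>1/10$. Form $20t$ disjoint random sets of coordinates, where each coordinate independently joins any given set with probability $\gamma$.

If $z$ is unstable, each set has probability at least $1/10$ of containing a block whose flip changes $c(z)$. The number of such sets has mean at least $2t$ and never exceeds $20t$. It is therefore at least $t$ with probability at least $1/20$.

In that event, fixing the coordinates outside the sets as in $z$ leaves a function of decision-tree depth at least $t$, since the path of $z$ must query each block. For $z\sim D$, this is an $\eta/(16w)$-random restriction. By Lemma 3.1, unstable points have probability at most $20\cdot2^{-t}$. By (1), the ball $B_\rho(x)$ contains one with probability at most $\epsilon$.

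Now let $e=\mathbf 1[h\ne c]$. Every one-coordinate transition probability of $T$ lies in $[\gamma\eta,1]$, so
$$Te(z)\le(\gamma\eta)^{-\rho}\,Te(x)\qquad\text{for all }z\in B_\rho(x).$$
By Markov's inequality, the right-hand side exceeds $1/10$ with probability at most $10(\gamma\eta)^{-\rho}D(h\ne c)$.

Outside these two events, every $z\in B_\rho(x)$ satisfies $|Th(z)-c(z)|\le1/5$. Then $|H(z)-c(z)|\le2/3+1/5<1$, and so $H(z)=c(z)$. ∎

*Proof of Theorem 1.2.* Put $\ell=\rho+\log N$ and $w=\lceil C\ell^2\rceil$, for a sufficiently large constant $C$. If $c$ is a decision list, let $c'=c$. Otherwise, obtain $c'$ by deleting the terms wider than $w$.

Take $\gamma$ as in Lemma 6.1, so that $1/\gamma=O(C\ell^4)$, and put $\epsilon'=\epsilon(\gamma\eta)^\rho=\epsilon\,\ell^{-O(\rho)}$. By the choice of $C$,
$$D(c\ne c')\le N(1-\eta)^w\le\min\{\epsilon',\ \epsilon(1+\alpha n)^{-\rho}\}.$$

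Use Theorem 1.1 to find $h$ with $D(h\ne c)\le\epsilon'$. Then draw $O(n+\log(1/\delta))$ noise patterns for $T_{1-\gamma}$, each specifying which coordinates are resampled and their new values. Let $H(z)$ be the majority vote of $h$ over the resulting copies of $z$.

By Hoeffding's inequality and a union bound over the cube, with probability at least $1-\delta$ the average vote is within $1/6$ of $T_{1-\gamma}h$ everywhere. Lemma 6.1 applied to $c'$, together with (1), then gives
$$\mathsf R_\rho(H,c)\le\mathsf R_\rho(H,c')+\mathsf R_\rho(c',c)\le21\epsilon+\epsilon.$$
Rescaling $\epsilon$ and $\delta$ by constants finishes the proof. ∎

### 6.2 The Budget Is Optimal

**Proposition 6.2.** *Let $1\le\rho\le n/\log n$. Suppose that an algorithm attains $\rho$-robust risk below $1/2$ under the uniform distribution, with probability at least $1/2$, for every DNF formula with at most $n^2$ terms of width at most $\log n$. Then it uses at least $\frac12(\frac12\log n)^\rho-1$ examples and membership queries in total.*

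*Proof.* Let $r\le\log n$ be the largest integer of the form $2^j-1$, and fix $\rho$ disjoint blocks of $r$ variables. Partition the cube according to the Hamming-code syndromes of these blocks. There are $(r+1)^\rho\ge(\frac12\log n)^\rho$ parts. Every point is within distance $\rho$ of every part, since at most one flip per block produces any desired syndrome.

For each part $Z$, let $c_Z$ vanish exactly on $Z$. This is a DNF formula with at most $\rho2^r\le n^2$ terms of width $r$. Distinct such targets have robust risk 1 against each other, so a hypothesis succeeds for at most one of them.

Run the algorithm with every label equal to 1, and suppose that it sees at most $Q$ points. This run is consistent with all but at most $Q$ targets. For a uniformly random part $Z$, the success probability is thus at most $(Q+1)/(r+1)^\rho$. ∎

These targets are also $(\log n)$-decision lists, and the bound is superpolynomial when $\rho=\omega(\log n/\log\log n)$.

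## 7 Summary and Open Problems

We have shown that queries of almost logarithmic radius suffice to learn DNF formulas and $O(\log n)$-decision lists in polynomial time, up to the optimal adversarial budget. The table compares the results under the uniform distribution, for polynomial-size DNF formulas and inverse-polynomial error.

| Class | Query radius | Time | Source |
|---|---|---|---|
| DNF | unrestricted | $\mathrm{poly}(n)$ | Jackson (1997) |
| DNF | $O(\log n)$ | $n^{O(\log\log n)}$ | Awasthi et al. (2013) |
| $O(\log n)$-decision lists | no queries | $n^{O(\log n)}$ | Rivest (1987) |
| Both, with $\rho=O(\log n/\log\log n)$ | $O((\log n)^{1+\kappa})$ | $\mathrm{poly}(n)$ | Theorems 1.1 and 1.2 |

**Logarithmic radius.** Can DNF formulas be learned in polynomial time with radius $O(\log n)$?

**Long terms.** Does Theorem 1.1 extend to decision lists of polynomial length and unbounded width? Deleting the terms wider than $k$ introduces more error than our use of Lemma 5.2 tolerates at width $k$.

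**Dependent features.** Both the identity (3) and hypercontractivity use the independence of the coordinates. It remains open whether our results hold for all log-Lipschitz distributions.

## References

- Awasthi, P., Feldman, V., and Kanade, V. (2013). Learning using local membership queries. *COLT*.
- Bary-Weisberg, G., Daniely, A., and Shalev-Shwartz, S. (2020). Distribution free learning with local queries. *ALT*.
- Diochnos, D., Mahloujifar, S., and Mahmoody, M. (2018). Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*.
- *Efficient agnostic learning of DNFs with queries.* Preprint, arXiv:2612.45248.
- Feldman, V. (2012). Learning DNF expressions from Fourier spectrum. *COLT*.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Gopalan, P., Nisan, N., Servedio, R., Talwar, K., and Wigderson, A. (2016). Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. *ITCS*.
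- Gourdeau, P. (2023). *Sample Complexity of Robust Learning against Evasion Attacks*. DPhil thesis, University of Oxford. arXiv:2308.12054.
- Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.
- Jackson, J. (1997). An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 55(3).
- Kalai, A. T., Kanade, V., and Mansour, Y. (2012). Reliable agnostic learning. *JCSS*, 78(5).
- Krause, M. (2006). On the computational power of Boolean decision lists. *Computational Complexity*, 14(4).
- Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6).
- Lécuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
- Lovett, S., Wu, K., and Zhang, J. (2020). Decision list compression by mild random restrictions. *STOC*.
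- Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 50(3).
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Rivest, R. (1987). Learning decision lists. *Machine Learning*, 2(3).
- Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
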